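# Proximal Alternating Minimisation with a Non-Smooth Coupling Term, and Generalised Gaussian Image Recovery without Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chouzenoux, Corbineau, Pesquet and Scrivanti proved that bounded sequences of their inexact block method P-SASL-PAM have finite length and converge to a critical point. They assume that the coupling term has a locally Lipschitz gradient. Their own imaging model violates this assumption and had to be smoothed. We show that, for definable problems with any number of blocks, the coupling needs only to be lower semicontinuous in the first block. The accuracy of the other block updates may be tested on function values instead of subgradients. Our theorem contains theirs and gives convergence on the original, unsmoothed model. We extend the finite-length property to a class of couplings that are also non-smooth in the last block. An example shows that the remaining Lipschitz condition cannot be replaced by a Hölder condition of any exponent below one.

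**Keywords:** Alternating minimisation; Non-smooth coupling; Kurdyka–Łojasiewicz property; Inexact proximal algorithm; Space-variant regularisation

## 1 Introduction

Penalties of the form $\sum_i|x_i|^{p_i}$ let the regularisation of an inverse problem adapt to the local content of an image. The exponents are often fixed beforehand. Chouzenoux, Corbineau, Pesquet and Scrivanti [1] instead estimate them together with the image and a field of scale parameters. The three unknowns then interact through

$$q(x,p,\beta)=\sum_{i=1}^n|x_i|^{p_i}e^{-p_i\beta_i}.\tag{1}$$

They minimise their objective with P-SASL-PAM, which takes a preconditioned forward-backward step in the first block and proximal steps in the others. All steps may be inexact. Their main theorem [1, Section 3.4] states that bounded iterates have finite length and converge to a critical point. It requires the Kurdyka–Łojasiewicz (KŁ) property and a coupling with locally Lipschitz gradient. Function (1) is not even locally Lipschitz, so the theorem is applied in [1] to a smoothed model.

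This smoothness assumption is standard. It appears in the analyses of proximal alternating minimisation [2, 3], PALM [4] and the variable metric block method [5]. It is kept in recent work on rates [8], non-coercive problems [9] and random block selection [10]. The methods ASAP [6] and TITAN [7] accept some non-smooth couplings, but their whole-sequence results need partial (sub)gradients to vary in a Lipschitz manner with the other blocks; see [7, Assumption 3(ii)]. This also fails for (1). For $n=1$, $\beta=0$ and $x>0$, the derivative $px^{p-1}$ equals $1$ at $p=1$, while it tends to $0$ as $x\downarrow0$ for every $p>1$. An arbitrarily small update of $p$ can therefore destroy the stationarity just obtained in $x$.

For this reason, we do not bound a subgradient of the objective at the end of an iteration. We stop after the first block update and use the later updates to build an almost critical point of a Lagrangian. This estimate never compares derivatives of $q$ at two different values of $x$.

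Several ingredients have precedents.

- For convex problems, rates in function value can be independent of the smoothness of one exactly minimised block [11, 12].
- Two blocks play a special role in the subsequential theory of the Gauss–Seidel method [13].
- The KŁ property has been applied to Lagrangians in the study of splitting methods [15], and to potentials involving a conjugate function in difference-of-convex programming [16].
- Function-value tests for convex proximal subproblems are combined with a KŁ surrogate in [14].
- The modified desingularising function of Lemma 1 is used in [10], also at an auxiliary proximal point.

To our knowledge, none of these works gives convergence of the iterates for a coupling such as (1).

Our contributions are (i) a convergence theorem that contains the one of [1] and removes differentiability, Lipschitz continuity and continuity of the coupling in the first block (Theorem 1); (ii) an extension to a second non-smooth block (Theorem 2); (iii) convergence on the unsmoothed model, with computable acceptance tests for the inner loops (Section 4); and (iv) an example showing that Hölder continuity cannot replace the remaining Lipschitz condition (Proposition 3).

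Section 2 states the problem. Section 3 contains the algorithm and its analysis. Section 4 treats the imaging model, Section 5 gives the counterexample, and Section 6 concludes.

## 2 Model Formulation

### 2.1 Variational Model

Given data $y$, a matrix $K$, positive constants $\sigma,\sigma_\beta,\lambda_1,\lambda_2$, a real number $\mu_\beta$ and bounds $0\le a<b<+\infty$, the objective derived in [1] is

$$\begin{aligned}\Theta(x,p,\beta)={}&\frac{\|y-Kx\|^2}{2\sigma^2}+q(x,p,\beta)+\lambda_1\mathrm{TV}(p)+\lambda_2\mathrm{TV}(\beta)\\&+\sum_{i=1}^n\Big(\ln\Gamma\big(1+\tfrac1{p_i}\big)+\iota_{[a,b]}(p_i)+\beta_i+\frac{(\beta_i-\mu_\beta)^2}{2\sigma_\beta^2}\Big).\end{aligned}\tag{2}$$

Here $q$ is given by (1), $\mathrm{TV}$ is the discrete isotropic total variation, and $\iota_S$ is the indicator function of $S$. We set $\Theta=+\infty$ if some $p_i\le0$.

### 2.2 General Problem

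Let $\zeta=(x,w)$, with $x\in\mathbb R^{n_0}$ and $w=(w_1,\dots,w_d)\in\mathbb R^{n_1}\times\dots\times\mathbb R^{n_d}=\mathbb R^m$. We minimise

$$\theta(x,w)=q(x,w)+f(x)+g(w),\qquad g(w)=\sum_{i=1}^dg_i(w_i),\tag{3}$$

and we write $F=q+f$. All functions take values in $(-\infty,+\infty]$.

**Assumption 1.**

(i) The function $q$ is lower semicontinuous (lsc), with domain $X\times\mathbb R^m$ for some nonempty set $X$. For $x\in X$, the function $q(x,\cdot)$ is differentiable. For every $M>0$ there is $L>0$ such that

$$\|\nabla_wq(x,w)-\nabla_wq(x,w')\|\le L\|w-w'\|\tag{4}$$

whenever $x\in X$ and $\|x\|,\|w\|,\|w'\|\le M$.

(ii) The function $f$ is real-valued with an $L_f$-Lipschitz gradient.

(iii) Each $g_i$ is proper and lsc.

The same $x$ appears in both gradients in (4). Thus $q$ may be non-Lipschitz in $x$, or discontinuous, like the weighted $\ell_0$ penalty $\sum_{i:\,x_i\ne0}e^{w_i}$.

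We call the hypotheses of [1] the *smooth setting*. They add that $q$ is real-valued with full gradient Lipschitz on bounded sets, each $g_i$ is continuous on its domain, all terms are bounded from below, and $\theta$ is a KŁ function.

## 3 P-SASL-PAM with a Non-Smooth Coupling Term

### 3.1 Subdifferential Calculus

We write $\hat\partial$ and $\partial$ for the Fréchet and limiting subdifferentials [18, Definition 8.3]. A subscript indicates the subdifferential of a partial function. A point $\zeta$ is *critical* if $0\in\partial\theta(\zeta)$. We freely use the exact rules for adding a $C^1$ function and for separable sums [18, Exercise 8.8, Proposition 10.5].

Lower semicontinuity already forces some continuity of $\nabla_wq$ in $x$.

**Proposition 1.** *Let Assumption 1 hold and let $(x,w)\in X\times\mathbb R^m$. Set $G=\nabla_wq(x,w)$.*

*(i) If $(x^k,w^k)\to(x,w)$ and $q(x^k,w^k)\to q(x,w)$, then $\nabla_wq(x^k,w^k)\to G$.*

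*(ii) $\hat\partial_xF(x,w)\times(G+\hat\partial g(w))\subset\hat\partial\theta(x,w)$.*

*(iii) $\partial_xF(x,w)\times(G+\partial g(w))\subset\partial\theta(x,w)$.*

*Proof.* (i) Let $G^k=\nabla_wq(x^k,w^k)$. For a unit vector $e$ and $t\in(0,1]$, inequality (4) gives
$$q(x^k,w^k+te)\le q(x^k,w^k)+t\langle G^k,e\rangle+Lt^2/2.$$
Since $q$ is lsc,
$$\liminf_k\,\langle G^k,e\rangle\ge\frac{q(x,w+te)-q(x,w)}{t}-\frac{Lt}2.$$
Let $t\downarrow0$, and apply the result to both $e$ and $-e$.

(ii) Let $r\in\hat\partial_xF(x,w)$ and $v\in\hat\partial g(w)$. If the claim fails, there are $c>0$ and $(x^k,w^k)\to(x,w)$, at distances $\rho_k>0$ from $(x,w)$, such that
$$\theta(x^k,w^k)\le\theta(x,w)+\langle r,x^k-x\rangle+\langle G+v,w^k-w\rangle-c\rho_k.$$
Each term of $\theta$ is lsc, so $q(x^k,w^k)\to q(x,w)$. By (i) and (4),
$$F(x^k,w^k)=F(x^k,w)+\langle G,w^k-w\rangle+o(\rho_k).$$
The Fréchet subgradient inequalities for $F(\cdot,w)$ and $g$ now give a contradiction.

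(iii) First let $r\in\hat\partial_xF(x,w)$ and $v\in\partial g(w)$. Choose $w^k\to w$ and $v^k\in\hat\partial g(w^k)$ with $g(w^k)\to g(w)$ and $v^k\to v$. By [18, Proposition 8.5], there is a $C^1$ function $\chi$ with $\nabla\chi(x)=r$ such that $x$ is the unique minimiser of $F(\cdot,w)-\chi$ on a closed ball centred at $x$.

Let $x^k$ minimise $F(\cdot,w^k)-\chi$ on this ball. Then
$$F(x^k,w^k)-\chi(x^k)\le F(x,w^k)-\chi(x)\to F(x,w)-\chi(x).$$
Lower semicontinuity and uniqueness give $x^k\to x$ and $F(x^k,w^k)\to F(x,w)$. For large $k$, we have $\nabla\chi(x^k)\in\hat\partial_xF(x^k,w^k)$. Apply (ii) at $(x^k,w^k)$ and pass to the limit using (i). This gives $(r,G+v)\in\partial\theta(x,w)$.

For general $r\in\partial_xF(x,w)$, choose $x^k\to x$ and $r^k\in\hat\partial_xF(x^k,w)$ with $F(x^k,w)\to F(x,w)$ and $r^k\to r$. Apply the first case at $(x^k,w)$. Conclude by (i) and the closedness of $\partial\theta$ along sequences whose values converge to the value at the limit. ∎

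### 3.2 The KŁ-Property

Let $\Phi_\eta$ be the class of continuous concave functions $\varphi:[0,\eta)\to[0,+\infty)$ that vanish at $0$ and are $C^1$ with $\varphi'>0$ on $(0,\eta)$.

**Definition 1.** A proper lsc function $H$ is *uniformly KŁ* if, for every bounded set $B$ and every $c\in\mathbb R$, there are $\eta>0$ and $\varphi\in\Phi_\eta$ such that
$$\varphi'(H(\xi)-c)\operatorname{dist}(0,\partial H(\xi))\ge1$$
for all $\xi\in B$ with $c<H(\xi)<c+\eta$.

The usual KŁ property asks for this inequality near each $\bar\xi\in\operatorname{dom}\partial H$, with $c=H(\bar\xi)$. We use two facts.

**(K1)** A proper lsc function definable in an o-minimal structure is uniformly KŁ. This is the non-smooth KŁ inequality of [19], applied to $H-c$. The function $\varphi$ given there is definable, so $\varphi'$ is monotone near $0$. Hence $\varphi$ is either concave near $0$ or can be replaced by a linear function.

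**(K2)** A KŁ function $H$ that is continuous on its domain is uniformly KŁ. Indeed, $\Omega=\overline B\cap\{H=c\}$ is compact and contains the cluster points of every sequence in $B$ whose values tend to $c$. The KŁ property holds automatically at non-critical points [2], and therefore at every point of $\Omega$. By [4, Lemma 6], one pair $(\eta,\varphi)$ works on a neighbourhood of $\Omega$. For small $\eta$, this neighbourhood contains $B\cap\{c<H<c+\eta\}$.

The inequality tolerates a second-order error in the function value.

**Lemma 1.** *Let $H$ be uniformly KŁ, $B$ bounded, $c\in\mathbb R$ and $C>0$. There are $\eta>0$ and $\psi\in\Phi_\eta$ with the following property. If $s\in(0,\eta)$, $\varepsilon\ge0$, and some $\xi\in B$ satisfies*
$$|H(\xi)-c-s|\le C\varepsilon^2,\qquad\operatorname{dist}(0,\partial H(\xi))\le C\varepsilon,$$
*then $\psi'(s)\,\varepsilon\ge1$.*

*Proof.* Take $(\eta_0,\varphi)$ from Definition 1. Set $\eta=2\eta_0/3$ and $\psi(s)=2\sqrt{2Cs}+2C\varphi(s/2)$, so that
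$$\psi'(s)=\sqrt{2C/s}+C\varphi'(s/2).$$
If $C\varepsilon^2\ge s/2$, the first term gives the claim. Otherwise $s/2<H(\xi)-c<\eta_0$, and
$$1\le C\varepsilon\,\varphi'(H(\xi)-c)\le C\varepsilon\,\varphi'(s/2).\qquad∎$$

Introduce a copy $u$ of $w$ and the Lagrangian of the constraint $w=u$:

$$\Lambda(x,w,u,v)=F(x,w)+g(u)+\langle v,w-u\rangle.$$

It is used only in the analysis. Its subdifferential is

$$\partial\Lambda(x,w,u,v)=\big(\partial F(x,w)+(0,v)\big)\times\big(\partial g(u)-v\big)\times\{w-u\}.\tag{5}$$

**Assumption 2.** The function $\Lambda$ is uniformly KŁ.

**Proposition 2.** *Under Assumption 1, Assumption 2 holds in each of the following cases:*

*(i) $q,f,g_1,\dots,g_d$ are definable in a common o-minimal structure;*

*(ii) the problem is in the smooth setting.*

*Proof.* In case (i), $\Lambda$ is proper, lsc and definable, so (K1) applies.

In case (ii), $\theta$ is uniformly KŁ by (K2). Let $\xi=(x,w,u,v)$ lie in a fixed bounded set, with $\varepsilon=\operatorname{dist}(0,\partial\Lambda(\xi))$ finite. By (5), each of
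$$\|\nabla_xF(x,w)\|,\quad\|\nabla_wF(x,w)+v\|,\quad\operatorname{dist}(v,\partial g(u)),\quad\|w-u\|$$
is at most $\varepsilon$. Since $\nabla F$ is Lipschitz on bounded sets, there is a constant $C$ such that
$$\operatorname{dist}(0,\partial\theta(x,u))\le C\varepsilon,\qquad|\theta(x,u)-\Lambda(\xi)|\le C\varepsilon^2.$$
Lemma 1, applied to $\theta$ with $s=\Lambda(\xi)-c$, gives the required inequality for $\Lambda$. ∎

### 3.3 The Algorithm

We keep the conditions of [1] on the preconditioners.

**Assumption 3.** The symmetric matrices $A_\ell$ satisfy $\underline\nu I\preceq A_\ell\preceq\overline\nu I$ for some $\underline\nu,\overline\nu>0$, and
$$f(z)\le f(x^\ell)+\langle\nabla f(x^\ell),z-x^\ell\rangle+\tfrac12\|z-x^\ell\|_{A_\ell}^2\quad\text{for all }z,$$
where $\|z\|_A^2=\langle z,Az\rangle$.

The subproblems at iteration $\ell$ are described by
$$\begin{aligned}
J_\ell(z)&=q(z,w^\ell)+\langle\nabla f(x^\ell),z-x^\ell\rangle+\tfrac1{2\gamma_0}\|z-x^\ell\|_{A_\ell}^2,\\
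\theta_i^\ell(u)&=\theta(x^{\ell+1},w_1^{\ell+1},\dots,w_{i-1}^{\ell+1},u,w_{i+1}^\ell,\dots,w_d^\ell),\\
P_i^\ell(u)&=\theta_i^\ell(u)+\tfrac1{2\gamma_i}\|u-w_i^\ell\|^2.
\end{aligned}$$

**Algorithm 1 (inexact P-SASL-PAM).** Fix $\zeta^0\in\operatorname{dom}\theta$, $\gamma_0\in(0,1)$, and positive numbers $\gamma_1,\dots,\gamma_d,\tau_0,\dots,\tau_d$. For $\ell=0,1,\dots$:

1. Find $x^{\ell+1}$ such that
$$J_\ell(x^{\ell+1})\le J_\ell(x^\ell),\qquad\operatorname{dist}\big(-\nabla f(x^\ell),\partial_xq(x^{\ell+1},w^\ell)\big)\le\tau_0\|x^{\ell+1}-x^\ell\|.\tag{6}$$

2. For $i=1,\dots,d$, find $w_i^{\ell+1}$ such that $P_i^\ell(w_i^{\ell+1})\le P_i^\ell(w_i^\ell)$ and at least one of the following tests holds:
$$\operatorname{dist}\big(0,\partial\theta_i^\ell(w_i^{\ell+1})\big)\le\tau_i\|w_i^{\ell+1}-w_i^\ell\|,\tag{S}$$
$$P_i^\ell(w_i^{\ell+1})-\inf P_i^\ell\le\tau_i\big(\theta(\zeta^\ell)-\theta_i^\ell(w_i^{\ell+1})\big).\tag{V}$$

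With the subgradient test (S), these are the inequalities used in the proofs of [1, Section 3.4], with $\partial_xq$ in place of $\nabla_xq$. The value test (V) is an additional option.

We obtain a stronger form of stationarity when the first update is at least as good as an unpreconditioned step, in the sense that

$$J_\ell(x^{\ell+1})\le q(z,w^\ell)+\langle\nabla f(x^\ell),z-x^\ell\rangle+\tfrac{\overline\nu}{2\gamma_0}\|z-x^\ell\|^2\quad\text{for all }z.\tag{7}$$

Exact minimisers of $J_\ell$ and $P_i^\ell$ satisfy all these conditions with $\tau_0=\overline\nu/\gamma_0$ and $\tau_i=1/\gamma_i$. They exist whenever $q$ and the $g_i$ are bounded from below.

### 3.4 Convergence Analysis in the Inexact Case

Set $\delta_\ell=\theta(\zeta^\ell)-\theta(\zeta^{\ell+1})$. The next lemma uses no smoothness of $q$. Its first assertion is the descent estimate of [1].

**Lemma 2.** *Under Assumptions 1(ii) and 3, no block update increases $\theta$, and there is $\mu>0$ such that*
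$$\mu\|\zeta^{\ell+1}-\zeta^\ell\|^2\le\delta_\ell,\qquad\operatorname{dist}\big(0,\partial_xF(x^{\ell+1},w^\ell)\big)\le(\tau_0+L_f)\sqrt{\delta_\ell/\mu}.\tag{8}$$
*If block $i$ passes test (V), then*
$$\theta_i^\ell(w_i^\ell)\le\theta_i^\ell(u)+\tfrac1{2\gamma_i}\|u-w_i^\ell\|^2+(1+\tau_i)\delta_\ell\quad\text{for all }u.\tag{9}$$

*Proof.* By (6) and Assumption 3, the first update lowers $\theta$ by at least $\frac{\underline\nu}2(\gamma_0^{-1}-1)\|x^{\ell+1}-x^\ell\|^2$. Update $i$ lowers it by at least $\frac1{2\gamma_i}\|w_i^{\ell+1}-w_i^\ell\|^2$. Summing gives the first bound in (8). The second follows from (6) and the Lipschitz continuity of $\nabla f$. Under (V),
$$\theta_i^\ell(w_i^\ell)\le P_i^\ell(w_i^{\ell+1})+\delta_\ell\le\inf P_i^\ell+(1+\tau_i)\delta_\ell.\qquad∎$$

Both tests give information about a block *before* its update. We express this as follows.

**Definition 2.** A point $z\in\operatorname{dom}H$ is *$\varepsilon$-stationary* for $H$ if there is $u$ with
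$$\|u-z\|\le\varepsilon,\qquad|H(u)-H(z)|\le\varepsilon^2,\qquad\operatorname{dist}(0,\partial H(u))\le\varepsilon.$$

**Lemma 3.** *Let $H$ be lsc and finite at $z$, and let $\gamma>0$, $\delta\ge0$. Suppose that $H(z)\le H(u)+\frac1{2\gamma}\|u-z\|^2+\delta$ for all $u$. Then $z$ is $C_\gamma\sqrt\delta$-stationary for $H$, where $C_\gamma$ depends only on $\gamma$.*

*Proof.* The function $H+\gamma^{-1}\|\cdot-z\|^2$ is lsc and coercive, so it has a minimiser $u$. We have
$$H(u)+\tfrac1\gamma\|u-z\|^2\le H(z)\le H(u)+\tfrac1{2\gamma}\|u-z\|^2+\delta.$$
Hence $\|u-z\|^2\le2\gamma\delta$ and $0\le H(z)-H(u)\le2\delta$. Fermat's rule gives $\frac2\gamma(z-u)\in\partial H(u)$. ∎

The next lemma replaces the subgradient bound of [1].

**Lemma 4.** *Let Assumption 1 hold and let $M>0$. There are $C>0$ and a bounded set $B$ with the following property. Suppose that $\varepsilon\in[0,1]$ and that*

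*(a) $\|x\|\le M$, $\|w\|\le M$, $\theta(x,w)\le M$ and $\operatorname{dist}(0,\partial_xF(x,w))\le\varepsilon$;*

*(b) for each $i$ there is $w^{(i)}\in\operatorname{dom}g$, with $w_i^{(i)}=w_i$ and $\|w^{(i)}-w\|\le\varepsilon$, such that $w_i$ is $\varepsilon$-stationary for the $i$-th partial function of $\theta(x,\cdot)$ at $w^{(i)}$.*

*Then some $\xi\in B$ satisfies*
$$|\Lambda(\xi)-\theta(x,w)|\le C\varepsilon^2,\qquad\operatorname{dist}(0,\partial\Lambda(\xi))\le C\varepsilon.$$

*Proof.* Let $L$ be the constant in (4) for the radius $M+2$, and set $G=\nabla_wq(x,w)$. Let $u_i$ be given by Definition 2, and let $\hat w^{(i)}$ be $w^{(i)}$ with its $i$-th block replaced by $u_i$. The segment joining $w^{(i)}$ and $\hat w^{(i)}$ lies within distance $2\varepsilon$ of $w$.

There is $v_i\in\partial g_i(u_i)$ with $\|v_i+\nabla_{w_i}q(x,\hat w^{(i)})\|\le\varepsilon$. By (4),
$$\|v_i+G_i\|\le(1+2L)\varepsilon.\tag{10}$$
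Set $\xi=(x,w,u,v)$.

*The subgradient.* Choose $r\in\partial_xF(x,w)$ with $\|r\|\le\varepsilon$. Proposition 1(iii), applied with $g=0$, gives $(r,G)\in\partial F(x,w)$. By (5),
$$(r,\;G+v,\;0,\;w-u)\in\partial\Lambda(\xi).$$
By (10), this vector has norm at most $C\varepsilon$.

*The value.* Integrating along the segment above gives
$$\big|q(x,\hat w^{(i)})-q(x,w^{(i)})-\langle G_i,u_i-w_i\rangle\big|\le2L\varepsilon^2.$$
Also $|\theta(x,\hat w^{(i)})-\theta(x,w^{(i)})|\le\varepsilon^2$. Together with (10), these bounds yield
$$\big|g_i(u_i)-g_i(w_i)+\langle v_i,w_i-u_i\rangle\big|\le(2+4L)\varepsilon^2.$$
The sum over $i$ of the expressions inside the absolute value is $\Lambda(\xi)-\theta(x,w)$.

*Boundedness.* By (10), it suffices to bound $G$. A unit step from $w$ in the direction $-G$ gives
$$\|G\|\le q(x,w)-\inf_{\|w'\|\le M+1}q(x,w')+L/2.$$
The lsc functions $q$, $f$ and $g$ are bounded from below on bounded sets, and $q(x,w)\le M-f(x)-g(w)$. The right-hand side is therefore bounded in terms of $M$ alone. ∎

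We can now prove the main result.

**Theorem 1.** *Let Assumptions 1–3 hold. Let $(\zeta^\ell)_{\ell\in\mathbb N}$ be generated by Algorithm 1 and have a cluster point $\zeta^*=(x^*,w^*)$. Then:*

*(i) $\sum_\ell\|\zeta^{\ell+1}-\zeta^\ell\|<+\infty$ and $\zeta^\ell\to\zeta^*$. Moreover, $\theta(\zeta^\ell)-\lim_k\theta(\zeta^k)=o(1/\ell)$.*

*(ii) If test (S) always holds and $\theta$ is continuous on its domain, then $0\in\partial\theta(\zeta^*)$.*

*(iii) If test (V) and inequality (7) always hold, then $0\in\hat\partial\theta(\zeta^*)$, with no continuity assumption.*

*Proof.* (i) The values $\theta(\zeta^\ell)$ decrease to a limit $c\ge\theta(\zeta^*)>-\infty$. Hence $\delta_\ell\to0$, and the steps tend to zero by (8). Set $h_\ell=\theta(\zeta^\ell)-c$. If some $h_\ell$ vanishes, the sequence is constant from then on. We may thus assume that all $h_\ell$ are positive.

There is a constant $C_1$ such that $w_i^\ell$ is $C_1\sqrt{\delta_\ell}$-stationary for $\theta_i^\ell$, for all $i$ and $\ell$. Under (S), take $u=w_i^{\ell+1}$ in Definition 2 and use Lemma 2. Under (V), use (9) and Lemma 3.

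Apply Lemma 4 at $(x^{\ell+1},w^\ell)$, with
$$w^{(i)}=(w_1^{\ell+1},\dots,w_{i-1}^{\ell+1},w_i^\ell,\dots,w_d^\ell)$$
and with $\varepsilon$ a sufficiently large fixed multiple of $\sqrt{\delta_\ell}$. Its remaining hypotheses follow from (8), and we have $0\le\theta(\zeta^\ell)-\theta(x^{\ell+1},w^\ell)\le\delta_\ell$. We obtain $C>0$, a bounded set $B$ and an index $\ell_0$ with the following property. Whenever $\ell\ge\ell_0$ and $\|\zeta^\ell-\zeta^*\|\le1$, some $\xi^\ell\in B$ satisfies
$$|\Lambda(\xi^\ell)-c-h_\ell|\le C\delta_\ell,\qquad\operatorname{dist}(0,\partial\Lambda(\xi^\ell))\le C\sqrt{\delta_\ell}.\tag{11}$$

Take $(\eta,\psi)$ from Lemma 1 for $H=\Lambda$, and increase $\ell_0$ so that $h_{\ell_0}<\eta$. For the indices just described, $\psi'(h_\ell)\sqrt{\delta_\ell}\ge1$. By (8) and concavity,
$$\sqrt\mu\,\|\zeta^{\ell+1}-\zeta^\ell\|\le\sqrt{\delta_\ell}\le\psi'(h_\ell)\delta_\ell\le\psi(h_\ell)-\psi(h_{\ell+1}).\tag{12}$$
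Choose $\ell_1\ge\ell_0$ such that
$$\|\zeta^{\ell_1}-\zeta^*\|+\psi(h_{\ell_1})/\sqrt\mu<1.$$
Summing (12) shows by induction that every later iterate remains within distance $1$ of $\zeta^*$. Thus (12) holds for all $\ell\ge\ell_1$, and $\sum_\ell\sqrt{\delta_\ell}<+\infty$. This proves finite length and convergence.

For $\ell\ge\ell_1$, concavity also gives
$$h_\ell\le\psi(h_\ell)/\psi'(h_\ell)\le\psi(h_\ell)\sqrt{\delta_\ell}.$$
The sequence $(h_\ell)$ is therefore summable. Since it is nonincreasing, $h_\ell=o(1/\ell)$.

(ii) Set $G=\nabla_wq(\zeta^*)$. By continuity, both $\theta(\zeta^\ell)$ and $\theta(x^{\ell+1},w^\ell)$ tend to $\theta(\zeta^*)$. Each term of $\theta$ is lsc, so the corresponding values of $q$ tend to $q(\zeta^*)$. Proposition 1(i) gives
$$\nabla_wq(\zeta^\ell)\to G,\qquad\nabla_wq(x^{\ell+1},w^\ell)\to G.$$
Test (S) at iteration $\ell-1$ and inequality (4) at the fixed point $x^\ell$ provide $v^\ell\in\partial g(w^\ell)$ with $v^\ell+\nabla_wq(\zeta^\ell)\to0$. Hence $v^\ell+\nabla_wq(x^{\ell+1},w^\ell)\to0$. By (8) and Proposition 1(iii),
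$$\operatorname{dist}\big(0,\partial\theta(x^{\ell+1},w^\ell)\big)\to0.$$
Closedness of the subdifferential gives $0\in\partial\theta(\zeta^*)$.

(iii) We have $J_\ell(x^{\ell+1})=q(x^{\ell+1},w^\ell)+o(1)$. Passing to the limit in (7), for fixed $z\in X$, gives
$$q(\zeta^*)\le q(z,w^*)+\langle\nabla f(x^*),z-x^*\rangle+\tfrac{\overline\nu}{2\gamma_0}\|z-x^*\|^2.$$
Thus $0\in\hat\partial_xF(\zeta^*)$. Taking $z=x^*$ in (7) also shows that $q(x^{\ell+1},w^\ell)\to q(\zeta^*)$. Consequently $\nabla_wq(x^{\ell+1},w^\ell)\to G=\nabla_wq(\zeta^*)$.

Fix $i$ and $u$ with $\|u-w_i^*\|\le1$. By (9) and (4),
$$g_i(w_i^\ell)\le g_i(u)+\langle G_i,u-w_i^\ell\rangle+C_2\|u-w_i^\ell\|^2+o(1),$$
where $C_2$ is independent of $u$ and $\ell$. Since $g_i$ is lsc, letting $\ell\to\infty$ shows that $-G_i\in\hat\partial g_i(w_i^*)$. Proposition 1(ii) completes the proof. ∎

**Remark 1.** By Proposition 2(ii), parts (i) and (ii) contain the main theorem of [1], including its non-definable cases. Outside the smooth setting, we require the KŁ property of $\Lambda$ rather than that of $\theta$. For definable data it is automatic, in any o-minimal structure.

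### 3.5 A Second Non-Smooth Block

Under test (V), the construction of $\xi^\ell$ does not use the displacement of the last block. This lets that block enter the coupling non-smoothly too. Write $w=(w',w_d)$, with $w'$ absent if $d=1$.

**Theorem 2.** *Let Assumptions 1(ii), 1(iii) and 3 hold, and let*
$$q(x,w',w_d)=Q\big(x,w',T(w_d)\big)+R\big(x,T(w_d)\big).$$
*Assume that:*

- *$T:\mathbb R^{n_d}\to\mathbb R^k$ is continuous;*
- *$Q$ is real-valued and continuous, and satisfies Assumption 1(i) with $(w',t)$ in place of $w$;*
- *$R$ is real-valued and continuous, and each $R(x,\cdot)$ is concave;*
- *$T,Q,R,f,g_1,\dots,g_d$ are definable in a common o-minimal structure.*

*Run Algorithm 1 with $x^{\ell+1}\in\operatorname{argmin}J_\ell$ and test (V). If the sequence has a cluster point $\zeta^*$, then it has finite length and converges to $\zeta^*$. Moreover, $0\in\hat\partial_x\theta(\zeta^*)$ and $0\in\hat\partial_{w_i}\theta(\zeta^*)$ for every $i$.*

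*Proof.* The function $R^\circ(x,s)=\sup_t\big(R(x,t)-\langle s,t\rangle\big)$ is proper, lsc and definable. Enlarge the first block to $(x,s)$ and the last block to $(w_d,t)$. Replace $q$ and $g_d$ by
$$\tilde q=Q(x,w',t)+\langle s,t\rangle+R^\circ(x,s),\qquad\tilde g_d=g_d(w_d)+\iota_{\{0\}}\big(t-T(w_d)\big).$$
The resulting objective $\tilde\theta$ satisfies Assumption 1. It satisfies Assumption 2 by Proposition 2(i). We have $\tilde\theta\ge\theta$, with equality when $t=T(w_d)$ and $s$ is a supergradient of $R(x,\cdot)$ at $t$.

Set $t^\ell=T(w_d^\ell)$, and choose a supergradient $s^\ell$ of $R(x^{\ell+1},\cdot)$ at $t^\ell$. Then
$$\|s^\ell\|\le R(x^{\ell+1},t^\ell)-\min_{\|t-t^\ell\|\le1}R(x^{\ell+1},t).$$
Hence $(s^\ell,t^\ell)$ stays bounded as long as $(x^{\ell+1},w^\ell)$ does.

We check the hypotheses of Lemma 4 for $\tilde\theta$ at the enlarged point $\big((x^{\ell+1},s^\ell),w'^\ell,(w_d^\ell,t^\ell)\big)$, where its value is $\theta(x^{\ell+1},w^\ell)$.

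- The pair $(x^{\ell+1},s^\ell)$ minimises the function obtained from $J_\ell$ by replacing $q$ with $\tilde q$. Fermat's rule and (8) bound the first-block residual by $O(\sqrt{\delta_\ell})$.
- Inequality (9) holds for the enlarged partial functions, since its left-hand side is unchanged and its right-hand side can only increase. Lemma 3 gives $O(\sqrt{\delta_\ell})$-stationarity in each remaining block.
- The points $w^{(i)}$ differ from the base point only in blocks $1,\dots,d-1$. These displacements are $O(\sqrt{\delta_\ell})$ by (8).

Thus (11) holds for the Lagrangian of $\tilde\theta$. The argument following (11) proves finite length and convergence of the original sequence.

Finally, $q$ is continuous and the $g_i$ are lsc. Cancel the terms $g_j$, $j\ne i$, in (9), and pass to the limit in (7) and (9). This gives the stated partial stationarity conditions. ∎

**Remark 2.** For two blocks $(x,w)$, Theorem 2 covers $\sum_j|x_j|^{\alpha}|w_j|^{\alpha'}$ with any $\alpha,\alpha'>0$. It also covers couplings whose kinks are oblique to the blocks, such as $-\|x-w\|$ and $\operatorname{dist}^2(x+w,S)$ for any nonempty definable set $S$.

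Joint criticality can fail in this class. For $\theta(x,w)=x^2+w^2-\sqrt{|xw|}$, exact steps leave the origin fixed. The Fréchet subdifferential is empty on both axes, and $\|\nabla\theta\|\ge1/2$ off the axes near the origin. Hence $0\notin\partial\theta(0,0)$.

## 4 Application of P-SASL-PAM

### 4.1 The Coupling Term without Smoothing

We write (2) in the form (3), with $w=(p,\beta)$ and $f(x)=\|y-Kx\|^2/(2\sigma^2)$. The functions $g_1$ and $g_2$ collect the terms depending only on $p$ and only on $\beta$.

**Corollary 1.** *Apply Algorithm 1 to the unsmoothed objective (2), from any point of its domain, under Assumption 3. Use either test (S) throughout, or test (V) and inequality (7) throughout. Then the iterates have finite length and converge to a critical point of $\Theta$.*

*Proof.* All iterates, including the intermediate ones, lie in $\mathcal S=\{\Theta\le\Theta(\zeta^0)\}$. The functions $q,f,g_1,g_2$ are bounded from below, and $g_2$ is coercive. Hence $\beta$ is bounded on $\mathcal S$. Since $\ln\Gamma(1+1/t)\to+\infty$ as $t\downarrow0$, there is $a'>0$ such that $2a'\le p_i\le b$ on $\mathcal S$. The upper bound on $q$ then bounds $x$. Thus the sequence has a cluster point.

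Add the constraints $p_i\ge a'$ to $g_1$. This leaves $\Theta$ unchanged near $\mathcal S$ and can only increase it elsewhere. It therefore preserves all the acceptance tests and the critical points in $\mathcal S$.

Next, replace $p_i$ in (1) by $\pi(p_i)$, where $\pi(t)=t+c\max\{a'-t,0\}^3$ and $c$ is large enough that $\pi>0$ on $\mathbb R$. The constrained objective is unchanged, and $q$ is now continuous on the whole space.

The $i$-th term of $q$ vanishes identically if $x_i=0$. Otherwise it equals $\exp\big(\pi(p_i)(\ln|x_i|-\beta_i)\big)$. On a bounded set, its second derivatives in $(p_i,\beta_i)$ are bounded by
$$C\,|x_i|^{\pi(p_i)}\big(1+\ln^2|x_i|\big).$$
This is bounded uniformly in $x_i$, because $\pi(p_i)$ stays in a compact subset of $(0,+\infty)$. Hence Assumption 1 holds.

The function $t\mapsto\ln\Gamma(1+1/t)$ is analytic near $[a',b]$. All terms are therefore definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [20], and Assumption 2 holds. The objective is continuous on its domain, so Theorem 1 applies. ∎

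### 4.2 Proximal Computations

It is noted in [1] that the relative error conditions are mainly of theoretical use. Conditions (6), (7) and (V) can be enforced as follows, treating scalar minimisation as an elementary operation.

**Proximal computation with respect to $x$.** Set $t=\gamma_0/\overline\nu$ and $z^0=x^\ell$. Apply forward-backward steps to $J_\ell$:
$$z^j\in\operatorname*{argmin}_z\Big\{q(z,w^\ell)+\big\langle\nabla f(x^\ell)+\gamma_0^{-1}A_\ell(z^{j-1}-x^\ell),z\big\rangle+\tfrac1{2t}\|z-z^{j-1}\|^2\Big\}.$$
Each step splits into $n$ scalar problems. It minimises a majorant of $J_\ell$ that is exact at $z^{j-1}$, so $J_\ell(z^j)$ is nonincreasing. The first majorant is the right-hand side of (7). Hence every $z^j$ with $j\ge1$ satisfies (7) and the first inequality in (6).

Fermat's rule gives
$$\operatorname{dist}\big(-\nabla f(x^\ell),\partial_xq(z^j,w^\ell)\big)\le t^{-1}\big(\|z^{j-1}-x^\ell\|+\|z^j-z^{j-1}\|\big).$$
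With $\tau_0=3/t$, we may therefore accept any $z^j$ such that $\|z^j-z^{j-1}\|\le\|z^j-x^\ell\|$. The point $z^1$ always qualifies.

**Proximal computation with respect to $p$ and $\beta$.** The coupling (1) is convex in $p$ and convex in $\beta$. By [1, Section 4.1], $t\mapsto\ln\Gamma(1+1/t)+\mu t^2/2$ is convex for $\mu>\mu_0\approx0.1136$. Both subproblems are thus strongly convex when $\gamma_1<1/\mu_0$.

Use any primal-dual solver that provides feasible points $u^j$ and dual lower bounds $D_j\le\inf P_i^\ell$ with $P_i^\ell(u^j)-D_j\to0$. Replace $u^j$ by $w_i^\ell$ whenever the latter has a smaller value of $P_i^\ell$. Stop when
$$P_i^\ell(u^j)-D_j\le\tau_i\big(\Theta(\zeta^\ell)-P_i^\ell(u^j)\big).$$
This implies (V). The left-hand side tends to zero, and the right-hand side tends to $\tau_i(\Theta(\zeta^\ell)-\inf P_i^\ell)$. If this limit is positive, the loop stops after finitely many steps. If it is zero, no earlier block has moved in this iteration and $w_i^\ell$ is itself the exact update.

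## 5 A Counterexample

Condition (4) is the only quantitative regularity assumption on $q$ in Theorem 1. It cannot be replaced by Hölder continuity, even of the full gradient. The example uses three blocks that take turns overtaking one another, in the spirit of Powell's cycling examples [17].

**Proposition 3.** *For every $\alpha\in(0,1)$ there is a semialgebraic $C^1$ function $q$ on $(\mathbb R^3)^3$, bounded from below and with locally $\alpha$-Hölder gradient, with the following property. For $f=g_1=g_2=0$ and suitable parameters satisfying Assumption 3, Algorithm 1 with test (S) admits a bounded sequence that does not converge.*

*Proof.* **The function.** Choose an integer $\kappa\ge2$ with $(\kappa-1)/(\kappa+1)\ge\alpha$. Write the blocks as $(s_i,Y_i)\in\mathbb R\times\mathbb R^2$, with indices modulo $3$, and set
$$t=\tfrac13(s_0+s_1+s_2),\qquad e_i=s_i-t,\qquad N_i=\det(Y_{i+1},Y_{i+2}).$$
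Let $W$ be a compactly supported semialgebraic $C^2$ function on $\mathbb R^3\times\mathbb R^3$ that equals the inner product on the ball of radius $3$. Set $q=0$ for $t\le0$. For $t>0$, set
$$q=\tfrac3\kappa t^\kappa+t^{2\kappa}W\big(t^{-\kappa-1}e,\,t^{-\kappa}N\big)+\|W\|_\infty\max\{2t-2,0\}^{2\kappa}.$$
This function is continuous, semialgebraic and bounded from below.

As a function of $(t,e,N)$, it has gradient $O(t^{\kappa-1})$ and Hessian $O(t^{-2})$ for bounded $t>0$. In particular, it is $C^1$ across $t=0$. Consider two points of a bounded set at distance $\rho\le1$. If both have $t\le2\rho^{1/(\kappa+1)}$, use the gradient bound. Otherwise $t\ge\rho^{1/(\kappa+1)}$ on the segment joining them, and we use the Hessian bound. In both cases, the gradients differ by $O(\rho^{(\kappa-1)/(\kappa+1)})$. Since $(t,e,N)$ is polynomial in the blocks, $\nabla q$ is locally $\alpha$-Hölder.

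**The sequence.** Define
$$Z_k=\big(k^{-1/\kappa},\,\cos\ln k,\,-\sin\ln k\big).$$
Let $S_k$ be the point whose block $j\bmod3$ equals $Z_j$, for $j=k,k+1,k+2$. Passing from $S_{k-1}$ to $S_k$ replaces $Z_{k-1}$ by $Z_{k+2}$. These updates are cyclic, and $\|S_k-S_{k-1}\|\sim3/k$.

At $S_k$, list the blocks in the order $k,k+1,k+2$. Taylor expansion gives
$$t^\kappa=\frac1k+O(k^{-2}),\qquad e=\frac t{\kappa k}\big((1,0,-1)+O(k^{-1})\big),\qquad N=\frac1k\big((-1,2,-1)+O(k^{-1})\big).$$
For large $k$, the argument of $W$ lies inside the ball of radius $3$. Near $S_k$, we therefore have
$$q=\tfrac3\kappa t^\kappa+t^{-1}\langle e,N\rangle.$$
The leading vectors of $e$ and $N$ are orthogonal, so $\langle e,N\rangle=O(tk^{-3})$ at $S_k$. From $S_{k-1}$ to $S_k$, the variable $t$ decreases by
$$\tfrac13\big((k-1)^{-1/\kappa}-(k+2)^{-1/\kappa}\big)\sim\tfrac1\kappa k^{-1-1/\kappa}.$$
It follows that $q(S_{k-1})-q(S_k)\sim3/(\kappa k^2)$.

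For the block $i=(k+2)\bmod3$ that has just been updated, we find at $S_k$
$$\frac{\partial q}{\partial s_i}=\frac1t\Big(t^\kappa+N_i-\frac13\sum_jN_j-\frac{\langle e,N\rangle}{3t}\Big)=O\big(k^{-2+1/\kappa}\big),$$
and $\nabla_{Y_i}q=O(\|e\|/t)=O(1/k)$. Hence there are $\mu,\tau>0$ such that, for all large $k$,
$$q(S_k)+\mu\|S_k-S_{k-1}\|^2\le q(S_{k-1}),\qquad\|\nabla_iq(S_k)\|\le\tau\|S_k-S_{k-1}\|.$$

For large $\ell_0$, the sequence $\zeta^\ell=S_{3(\ell+\ell_0)}$ is thus a run of Algorithm 1 with test (S). The parameters are $\gamma_0=1/2$, $A_\ell=\mu I$, $\gamma_1=\gamma_2=1/(2\mu)$ and $\tau_i=\tau$. The angles $\ln(3\ell+3\ell_0)$ tend to infinity with vanishing increments, so the cluster set of this bounded sequence is a circle. ∎

## 6 Conclusions

For definable problems, P-SASL-PAM has the finite-length property as soon as the coupling is lower semicontinuous and, with the first block frozen, has a Lipschitz gradient in the others, uniformly on bounded sets. The generalised Gaussian model of [1] can therefore be minimised in its original form, with convergence to a critical point and with duality-gap tests for the total variation subproblems. Finite length extends to a class of couplings that are also non-smooth in the last block. It fails in general when the remaining Lipschitz condition is weakened to a Hölder condition. We have not studied how removing the smoothing affects reconstruction quality in practice.

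## References

[1] É. Chouzenoux, M.-C. Corbineau, J.-C. Pesquet, G. Scrivanti. A variational approach for joint image recovery and feature extraction based on spatially varying generalised Gaussian models. arXiv:2209.01375.

[2] H. Attouch, J. Bolte, P. Redont, A. Soubeyran. Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka–Łojasiewicz inequality. *Math. Oper. Res.* 35 (2010).

[3] H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* 137 (2013).

[4] J. Bolte, S. Sabach, M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.* 146 (2014).

[5] É. Chouzenoux, J.-C. Pesquet, A. Repetti. A block coordinate variable metric forward–backward algorithm. *J. Global Optim.* 66 (2016).

[6] M. Nikolova, P. Tan. Alternating structure-adapted proximal gradient descent for nonconvex nonsmooth block-regularized problems. *SIAM J. Optim.* 29 (2019).

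[7] L. T. K. Hien, D. N. Phan, N. Gillis. An inertial block majorization minimization framework for nonsmooth nonconvex optimization. *J. Mach. Learn. Res.* 24 (2023).

[8] G. C. Bento, B. S. Mordukhovich, T. S. Mota, A. Soubeyran. Convergence rates for the alternating minimization algorithm in structured nonsmooth and nonconvex optimization. arXiv:2601.22850.

[9] W. Yang. Controlled block proximal linearized method for nonconvex and nonsmooth optimization. arXiv:2610.34390.

[10] W. Yang. Randomized block and parallel proximal linearization without mandatory sweeps. arXiv:2612.27491.

[11] A. Beck. On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes. *SIAM J. Optim.* 25 (2015).

[12] J. Diakonikolas, L. Orecchia. Alternating randomized block coordinate descent. *Proc. ICML* (2018).

[13] L. Grippo, M. Sciandrone. On the convergence of the block nonlinear Gauss–Seidel method under convex constraints. *Oper. Res. Lett.* 26 (2000).

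[14] S. Bonettini, M. Prato, S. Rebegoldi. New convergence results for the inexact variable metric forward–backward method. *Appl. Math. Comput.* 392 (2021).

[15] G. Li, T. K. Pong. Global convergence of splitting methods for nonconvex composite optimization. *SIAM J. Optim.* 25 (2015).

[16] T. Liu, T. K. Pong, A. Takeda. A refined convergence analysis of pDCAe with applications to simultaneous sparse recovery and outlier detection. *Comput. Optim. Appl.* 73 (2019).

[17] M. J. D. Powell. On search directions for minimization algorithms. *Math. Program.* 4 (1973).

[18] R. T. Rockafellar, R. J.-B. Wets. *Variational Analysis.* Springer (1998).

[19] J. Bolte, A. Daniilidis, A. Lewis, M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18 (2007).

[20] L. van den Dries, A. Macintyre, D. Marker. The elementary theory of restricted analytic fields with exponentiation. *Ann. of Math.* 140 (1994).
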